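# The complexity of $k$-loop elimination in node and arc routing: factorial bounds for pure dynamic programs and linear programs, and an equivalence with bounded-pathwidth SAT

Claude

*Autonomous unpublished manuscript*

**Keywords:** Constrained shortest paths; Cycle elimination; Capacitated arc-routing problem; Lower bounds

## Abstract

Column-generation algorithms for routing often replace elementary routes by routes in which any $k$ consecutive tasks differ. We study the complexity of this relaxation when every node of a digraph, or every required edge in the capacitated arc-routing problem (CARP), has its own task.

On some networks with $n$ tasks, $k=n-o(n)$, and polynomial capacity, every dynamic program built from minima and sums needs $n!/2^{n+o(n)}$ operations. Elementary pricing needs only $O(2^nn^2)$. On larger networks, exact linear programming formulations need $k!^{1-o(1)}$ inequalities. Both bounds are unconditional.

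For arbitrary algorithms and data written in unary, the optimal exponent of $k!$ in the pricing time equals the optimal exponent of 3-SAT parameterized by pathwidth. With $k$ in the input and data in binary, pricing and the set-partitioning bound are PSPACE-complete, although the CARP itself is in NP.

## 1. Introduction

This paper continues the worst-case analysis of loop elimination by Irnich and Villeneuve (2006) and Bode and Irnich (2014). Pricing elementary routes is strongly NP-hard (Dror, 1994), so one often asks only that any $k$ consecutive tasks be different. In the CARP the tasks are the required edges, and the branching scheme of Bode and Irnich (2012) adds a second set of tasks with $k=2$. Bode and Irnich (2014) handle the resulting $(k,2)$-loop elimination with at most $(k-1)!\,(k+1)!$ labels per state. The parameter $k$ is meant to trade bound quality against pricing effort, with the elementary problem at the expensive end.

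The same constraint appears in parameterized complexity. Moving a snake of length $k$ between two prescribed positions is PSPACE-complete (De Biasi & Ophelders, 2018) and solvable in time $k^{O(k)}n^{O(1)}$ (Gupta, Sa'ar, & Zehavi, 2020). Closest to our work, Fluschnik, Kellerhals, and Renken (2024) study walks in which any $k$ consecutive nodes have different colors. They give a $k^{O(k)}n^{O(1)}$ algorithm and exclude time $k^{o(k)}n^{O(1)}$ under the exponential time hypothesis. That hypothesis has since been reported false (see MIT Hardness Group et al., 2026), and we do not use it. We do use their observation that a walk with no colors to spare must repeat one permutation of them.

Their reduction places each color on many nodes, so the current node records how far the walk has come. In routing, a task belongs to one node or one edge, and a walk that repeats it is back at the same place. Hence their argument does not show that superexponential effort is needed in routing.

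We show that such walks can nevertheless store $(1-o(1))\log_2k!$ bits and compute with them. This has four consequences, each for directed node routing and for the undirected CARP.

1. For dynamic programs built from minima and sums, the relaxation can be superexponentially harder than the elementary problem on the same network (Theorem 1).
2. For unary data, pricing in time $k!^{1-\varepsilon}$ times a polynomial is possible for some $\varepsilon>0$ if and only if the primal pathwidth hypothesis of Lampis (2025) fails (Theorem 2).
3. For no $\varepsilon>0$ does the convex hull of routes always have a linear formulation of size $k!^{1-\varepsilon}$ times a polynomial (Theorem 3).
4. For binary data and variable $k$, pricing is PSPACE-complete. So is the set-partitioning bound of the CARP (Theorem 4).

Section 2 gives the constructions, Section 3 states the theorems, and Section 4 concludes. All proofs are in the Appendix.

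## 2. Storing information in $k$-loop-free walks

### 2.1. Basic problems

A sequence is *$k$-loop-free* if equal entries are at least $k$ positions apart. For node sequences this is $(k-1)$-cycle elimination. Logarithms have base two. We consider three problems.

**(SP)** Given a digraph with $n$ nodes and integer arc costs, nodes $o,d$, and integers $k,L$, find the least cost of a $k$-loop-free $o$–$d$ walk with at most $L$ nodes, counted with repetition.

**(PR)** Given are an undirected network with a depot, nonnegative deadheading costs, and a capacity $C$. Required edges have positive demands and reduced service costs of either sign. All data are integers. A *route* is a closed walk from the depot in which some traversals are services. Their total demand is at most $C$, and the sequence of serviced edges is $k$-loop-free. Find the least reduced cost of a route. Required edges may also carry a branching task, and the sequence of these tasks must be 2-loop-free.

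**(LP)** Given a CARP instance and $k$, compute
$$\min\Big\{\sum_r c_r\lambda_r:\ \sum_r a_{er}\lambda_r=1\text{ for all required }e,\ \lambda\ge0\Big\},$$
where route $r$ has cost $c_r$ and services $e$ exactly $a_{er}$ times.

Our upper bounds allow branching tasks. Our lower bounds use none, so they already apply at the root node.

The *count vector* of a walk or route records how often it uses each arc or edge. An instance of (SP) is *tight* if all $k$-loop-free $o$–$d$ walks have nonnegative cost and those of cost zero have at least $L$ nodes. Its *solutions* are the $k$-loop-free $o$–$d$ walks of cost zero with exactly $L$ nodes.

### 2.2. Shared tasks and private tasks

A task shared by $U$ nodes can be imitated in $O(\log U)$ steps. This is too slow for storing data, but it is fast enough for controlling the walk.

Fix $U=2^\lambda\ge2$ and $h=6\lambda+1$. A *task network* is a digraph with two kinds of nodes. *Plain nodes*, including $o$ and $d$, have duration 1. *Task nodes* have duration $h$ and carry one task each. The nodes carrying a given task have distinct numbers in $\{0,\dots,U-1\}$.

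A visit starts at the total duration of the preceding visits. A walk is *admissible* if any two visits to the same plain node or the same task start at least $k$ apart. It is *orderly* if, in addition, two visits to the same task start at least $k+h$ apart whenever the earlier node has the larger number.

We replace every task by a gadget with $O(U)$ nodes. Read the numbers as binary strings of length $\lambda$. For each string $\sigma$ of length at most $\lambda$, create nodes $\mathrm{up}_\sigma$ and $\mathrm{dn}_\sigma$. For the empty string these coincide and form the *root*. For $|\sigma|<\lambda$, create a *marker pair* $m_\sigma,m'_\sigma$ and the paths
$$(\mathrm{up}_{\sigma0},m_\sigma,m'_\sigma,\mathrm{up}_\sigma),\qquad(\mathrm{up}_{\sigma1},\circ,\circ,\mathrm{up}_\sigma),$$
$$(\mathrm{dn}_\sigma,m'_\sigma,m_\sigma,\mathrm{dn}_{\sigma1}),\qquad(\mathrm{dn}_\sigma,\circ,\circ,\mathrm{dn}_{\sigma0}),$$
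where each $\circ$ is a new node.

The two arcs inside a marker pair cost $-U$. The two other arcs entering it cost $U$, and all remaining arcs cost zero. For each number $j$, we then add $j$ to the cost of the arc leaving $\mathrm{up}_j$ and subtract $j$ from that of the arc entering $\mathrm{dn}_j$. Arcs that entered task node $j$ now enter $\mathrm{up}_j$, and arcs that left it now leave $\mathrm{dn}_j$. The marker pair is the two-node case of the transformation of Noon and Bean (1993).

The *expansion* of a walk replaces each visit to task node $j$ by the passage from $\mathrm{up}_j$ through the root to $\mathrm{dn}_j$. Its number of nodes is the duration of the walk.

**Lemma 1.** *Let $k\ge h$. Every $k$-loop-free $o$–$d$ walk of the new digraph has nonnegative cost. If its cost is zero, it is the expansion of an admissible walk. Conversely, the expansion of an orderly walk is $k$-loop-free and has cost zero.*

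**Example 1.** For $U=2$, the passage from $\mathrm{up}_0$ through the root to $\mathrm{dn}_1$ repeats the markers and is forbidden. The shortcut $(\mathrm{up}_0,m,\mathrm{dn}_1)$ costs 1, as does the passage from $\mathrm{up}_1$ to $\mathrm{dn}_0$.

### 2.3. Networks with few more than $k$ nodes

A *tape* is a sequence $\xi_1,\xi_2,\dots$ of period $2s$ whose odd and even positions each run through a permutation of $\{0,\dots,s-1\}$. There are $s!^2$ tapes.

A *reader* consists of a CNF formula $\Psi$, an initial state, and a final state. The variables of $\Psi$ include an old state $q$, a new state $q'$, a query $(l,\beta)$, and an output $(u,v)\in\{0,1\}^a\times\{0,1\}^a$. Part of the state is a counter that $\Psi$ increases by one. It is 0 in the initial state and $\tau$ in the final state.

A *computation* on a tape is a sequence of $\tau$ satisfying assignments leading from the initial to the final state. Each starts in the state in which its predecessor ended. For $p\ge1$, the query of assignment $p+1$ must be true, meaning that bit $l$ of $\xi_p$ is $\beta$.

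We write $|\Psi|$ for the number of variables and literal occurrences, and $|q|$ for the number of state bits. Assume $s>7|q|$. We build a task network with $U=2$ and $h=7$.

*Tape nodes.* There are two sets $Z_0,Z_1$ of plain nodes, each numbered $0,\dots,s-1$, with all arcs between them in both directions. A plain node $\kappa$ has arcs to all of them.

*Control.* There are two copies $K_0,K_1$ of a sequence of *slots*. A slot is a set of disjoint paths called *options*. Every option is joined by an arc to every option of the next slot, and the last slot leads to $\kappa$. The slots of $K_b$ are, in order:

1. a slot with one option for each query $(l,\beta)$, entered from those nodes of $Z_b$ whose bit $l$ is $\beta$;
2. a *main slot* with options 0 and 1 for each variable of $\Psi$, those of $q$ coming first;
3. a second slot with options 0 and 1 for each variable of $q$;
4. a slot for each clause, with one option per literal;
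5. a slot with one option per value of $u$, followed by a slot with one option per value of $v$.

Thus each option asserts values of some variables. A source path leads from $o$ to the first slot of $K_0$. A sink path leads from $\kappa$ to $d$.

*Conflicts.* To put two paths *in conflict*, create a new task and insert one node carrying it into each path. We create the following conflicts.

- Within a copy, each main-slot option conflicts with every option of another slot that asserts the opposite value.
- The main option $q'_i=\beta$ of either copy conflicts with the main option $q_i=1-\beta$ of the other.
- The source path conflicts with the main $q$-options of $K_0$ that contradict the initial state.
- The sink path conflicts with the main $q'$-options of both copies that contradict the final state.

Pad with plain nodes so that all options of a slot have the same positive duration in both copies. A *pass* is a traversal of one copy followed by $\kappa$. Let $g$ be its duration and set
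$$k=g+2s-1.$$
Let $L$ be $(\tau-1)k+g$ plus the durations of the source and sink paths. Finally, apply Section 2.2.

**Lemma 2.** *This instance is tight and has $2s+O(|\Psi|+a2^a+\log^2s)$ nodes. The passes of any solution form a computation on some tape, and every computation on every tape arises in this way.*

**Example 2.** The mechanism is visible for $s=2$, ignoring the size condition. With $Z_0=\{a,b\}$ and $Z_1=\{\alpha,\beta\}$, a solution has the form
$$K_0\ \ \alpha\,a\,\beta\ \ K_1\ \ b\,\alpha\,a\ \ K_0\ \ \beta\,b\,\alpha\ \ K_1\ \ a\,\beta\,b\ \ K_0\ \cdots$$
The cyclic order $\alpha,a,\beta,b$ never changes, while the control moves backward through it.

### 2.4. Networks of arbitrary size

Let $\varphi$ be a 3-CNF formula with a path decomposition of its primal graph whose bags have at most $N\ge2$ variables. Sweeping the decomposition gives a program of $M\le|\varphi|$ instructions on $N$ one-bit registers. A *guess* writes a new variable into a free register, and a *test* checks a clause.

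The program may be too long for any task to be shared by all its instructions. We therefore keep moving the registers to new nodes.

#### 2.4.1. Storage and schedule

For a permutation $\pi$ with $s$ entries, let its $i$th *digit* be $|\{i'>i:\pi(i')<\pi(i)\}|$. These digits take all combinations of values in their ranges $\{0,\dots,s-i\}$. The *code* of $\pi$ consists of the lowest $\lfloor\log(s-i+1)\rfloor$ bits of digit $i$, for all $i$. Hence every string of
$$\nu=\sum_{i=1}^s\lfloor\log i\rfloor=(1-o(1))\,s\log s$$
bits is a code. Put $T=\lceil\log s\rceil^3$ and $\Pi=s(T+3)$. Choose the least $s\ge2$ with $T^2\nu\ge N$.

A *block* $b$ has *columns* $Z_{b,0},\dots,Z_{b,T}$, each with $s$ plain nodes numbered $0,\dots,s-1$. It contains all arcs from $Z_{b,t}$ to $Z_{b,t-1}$. The nodes of $Z_{b,0}$ are its *hubs*.

The schedule consists of *frames* $1,\dots,J$, grouped as follows.

| Unit | Consists of |
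|---|---|
| round | $T+3$ frames |
| lap | $s$ rounds, that is, $\Pi$ frames |
| stage | $\Pi$ laps |
| epoch | $T$ stages |

The epochs are numbered $-1,0,\dots,(M+1)T-1$. In epoch $e$, the blocks $e-T-1,\dots,e+1$ are *present*. The $i$th frame of each round belongs to the present block congruent to $i$ modulo $T+3$.

Blocks with negative index always have *height* zero. In stage $t\in\{1,\dots,T\}$ of epoch $e$, the other present blocks have these heights:

| Block | $e-T-1$ | $e-T$ | $e-T+1,\dots,e-1$ | $e$ | $e+1$ |
|---|---|---|---|---|---|
| Height | $0$ | $T+1-t$ | $T$ | $t$ | $0$ |

For frame $j$, let $b_j$ be its block, $t_j$ the height of that block, and $\rho_j\in\{0,\dots,s-1\}$ its round within the lap. Let $\ell_j\ge1$ be its lap number, counted from the start of epoch $b_j-1$. The intended walk enters the *top column* $Z_{b_j,t_j}$ and descends to hub $\rho_j$. Thus each column in use shows one permutation per lap.

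#### 2.4.2. The checking automaton

An automaton reads, in each frame, the number $z$ of the node at which the top column is entered. Its transitions may depend on the frame. If $t_j=0$, it allows only $z=\rho_j$.

Initially, the codes of the $T^2$ non-hub columns of blocks $0,\dots,T-1$ hold the registers. In stage $t$ of epoch $e\ge T$, column $Z_{e,t}$ takes over the registers of $Z_{e-T,T+1-t}$. Both are top columns at that time. In lap $i\le s$ of the stage, the automaton stores their $i$th entries and counts the later smaller ones. This gives both $i$th digits.

Instruction $\mu$ is executed in epochs $\mu T,\dots,\mu T+T-1$, during which every register moves once. The automaton requires all code bits to be preserved, except for the target of a guess. It also records the at most three bits that the instruction concerns. For a test, it checks the clause in the last frame. A failed check has no transition.

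The states fit into $w=O(\log s)$ bits. We choose $w$ large enough to write every $\ell_j$ as well.

#### 2.4.3. Links between frames

For each transition $(q,z,q')$ of frame $j$, create a new path, called a *link*. It leads from hub $\rho_{j-1}$ of block $b_{j-1}$ to node $z$ of $Z_{b_j,t_j}$. With $i$ running through $1,\dots,w$, its inner nodes are, in order:

1. *key* nodes with tasks $(b_{j-1},\rho_{j-1},\ell_{j-1}\bmod2,\,i,\,\mathrm{bit}_i(\ell_{j-1}))$;
2. *read* nodes with tasks $(j-1,i,q_i)$;
3. *write* nodes with tasks $(j,i,1-q'_i)$;
4. *lock* nodes with tasks $(b_j,\rho_j,\ell\bmod2,\,i,\,1-\mathrm{bit}_i(\ell))$ for both $\ell\in\{\ell_j-1,\ell_j\}$, the even value first;
5. $T-t_j$ plain nodes.

Links of frame 1 start at $o$ in the initial state, with parts 1 and 2 replaced by plain nodes of the same total duration. A final link, with frame number $J+1$, has only part 1 and ends at $d$.

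Each task occurs on $s^{O(1)}$ nodes, so we can take $h=O(\log s)$. Number these nodes in the order of their frames. A link of frame $j\le J$ and the following descent have total duration $f=5wh+T+1$. Set
$$k=\Pi f,\qquad L=Jf+wh+2.$$
Apply Section 2.2 and add isolated nodes until $n\ge L$.

**Lemma 3.** *This instance is tight and can be built in polynomial time. It satisfies $\log k!=(1+o(1))N$ and $L\le n\le|\varphi|N^{O(1)}$, and its costs have absolute value $N^{O(1)}$. A linear map sends the count vectors of its solutions onto the satisfying assignments of $\varphi$.*

### 2.5. Transfer to the CARP

Take a tight instance with $k\ge2$, $L\ge3$, and costs $|c_{uv}|\le\bar c$. Put $H=L\bar c+2$. The CARP network has depot 0, capacity $L$, and the following edges:

- for each node $v$, a required edge $e_v=\{v^-,v^+\}$ with demand 1, cost $2H$, and dual price $4H$;
- for each arc $(u,v)$, a *connecting edge* $\{u^+,v^-\}$ with cost $2H+c_{uv}$;
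- all edges $\{0,v^\pm\}$ with cost $2H$, except that $\{0,o^-\}$ costs $H$ and $\{0,d^+\}$ costs $H-1$.

Servicing an edge costs the same as deadheading it.

For (LP) only, add a node $p_v$ and two edges of cost $H$ for each $v$. The first, $f_v=\{0,p_v\}$, is required and has demand $L-1$. The second is $\{p_v,v^*\}$, where $d^*=d^+$ and $v^*=v^-$ otherwise.

**Lemma 4.** *Every route of the pricing instance has reduced cost at least $-1$. Up to reversal, the routes attaining $-1$ correspond exactly to the solutions, and their counts on connecting edges are the arc counts. The value of (LP) is $6Hn$ if there is no solution, and at most $6Hn-1/L$ otherwise.*

Splitting nodes by edges of cost zero reduces the maximum degree to three without changing these optimal values.

## 3. Complexity results

### 3.1. Pure dynamic programs

A *pure dynamic program* is a circuit of binary $\min$ and $+$ gates whose inputs are the costs and real constants (Jerrum & Snir, 1982; Jukna, 2016). It may depend arbitrarily on the network, the demands, the capacity, and $k$. It must return the optimum for all real costs, with nonnegative deadheading costs in (PR).

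The model covers forward and bidirectional recursions on any state space fixed in advance. It does not cover pruning that depends on the costs.

**Theorem 1.** *For every large $n$ there are a digraph with $n$ nodes, an integer $k=n-o(n)$, and a bound $L=n^{O(1)}$ such that every pure dynamic program for (SP) has at least*
$$n!\,/\,2^{\,n+o(n)}$$
*gates. The same holds for (PR) with $n$ required edges, unit demands, and capacity $L$.*

Enumerating ordered windows needs $O(L\,n!)$ gates, so this is optimal up to a factor $2^{n+o(n)}$. For elementary routes on the same networks, the recursion of Held and Karp (1962) needs only $O(2^nn^2)$ gates. The capacity in Theorem 1 exceeds the total demand. This is not so in the hard instances for the next two theorems.

### 3.2. Arbitrary algorithms

Let $\gamma_{\rm pw}$ be the infimum of all $\gamma$ such that 3-SAT, given a path decomposition of width $N$ of the primal graph, can be decided in time $2^{\gamma N}|\varphi|^{O(1)}$. The primal pathwidth SETH of Lampis (2025) asserts that $\gamma_{\rm pw}=1$.

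Let $\|I\|$ be the size of an instance with all numbers in unary. Define $\gamma_{\rm SP}$, $\gamma_{\rm PR}$, and $\gamma_{\rm LP}$ as the infima of all $\gamma$ for which the respective problem can be solved in time $k!^{\gamma}\|I\|^{O(1)}$.

**Theorem 2.** $\gamma_{\rm SP}=\gamma_{\rm PR}=\gamma_{\rm pw}\le\gamma_{\rm LP}\le1$.

The theorem assumes no hypothesis. Under that of Lampis, all four exponents equal one. A pricing algorithm with single-exponential dependence on $k$ would give $\gamma_{\rm pw}=0$.

### 3.3. Linear programs

A *formulation* is a linear program whose feasible region projects onto the convex hull of the count vectors of all feasible walks or routes. It may use any number of additional variables, as flow models on state graphs do.

**Theorem 3.** *For every $\varepsilon>0$ and infinitely many $k$, there are instances of (SP) with $L\le n\le k!^{\varepsilon}$ for which every formulation has at least $k!^{1-\varepsilon}$ inequalities. The same holds for (PR) with $n$ required edges, unit demands, and capacity $L$. Every instance of (SP) has a formulation of size $k!\,2^{O(k)}(nL)^{O(1)}$.*

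### 3.4. Binary data

**Theorem 4.** *With $k$ in the input and numbers in binary, deciding whether the optimal value is below a given threshold is PSPACE-complete for each of (SP), (PR), and (LP).*

For elementary routes all three questions are in NP, as is the CARP itself.

## 4. Conclusions

A $k$-loop-free walk remembers the order of its last $k-1$ tasks, while an elementary walk needs to remember only a set. We have shown that almost all the information in this order can be put to use, even when each task belongs to a single node or edge. Factorial growth is therefore unavoidable for pure dynamic programs and for linear formulations. For general algorithms and unary data, lowering its exponent is equivalent to improving dynamic programming for SAT on path decompositions.

These results are asymptotic and do not conflict with the good performance that Bode and Irnich (2014) report for $k\le4$. They concern exact optimization over the $k$-loop-free routes, and (LP) has no fleet constraint or cuts. Our networks are not planar. Whether planar street networks allow single-exponential pricing is left open.

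## Appendix A. Proofs

### A.1. Proof of Lemma 1

Consider a passage through a gadget from $\mathrm{up}_j$ to $\mathrm{dn}_{j'}$. Since $k\ge3$, each stay in a marker pair has one or two nodes. The cost of the passage is therefore
$$j-j'+U\cdot(\text{number of one-node stays}).$$
This is positive if there is a one-node stay.

Otherwise the passage climbs to the root and descends, using $h$ nodes. If $j<j'$, let $\sigma$ be their longest common prefix. Both halves then use $m_\sigma$, which $k\ge h$ forbids. So the cost is $j-j'\ge0$, with equality only for $j=j'$. All these passages meet the root at the same offset. Hence a zero-cost walk is the expansion of an admissible walk.

Conversely, the passage from $\mathrm{up}_j$ to $\mathrm{dn}_j$ is a simple path of cost zero. Every gadget node has a fixed offset, except that a marker has an early offset when climbing and a late one when descending.

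Two passages starting at least $k$ apart can thus violate the constraint only if the first descends through a pair that the second climbs through. Their numbers then begin with $\sigma1$ and $\sigma0$, respectively. In an orderly walk they start at least $k+h$ apart, which suffices. □

### A.2. Proof of Lemma 2

The node count follows by counting conflicts. An admissible $o$–$d$ walk consists of the source path, passes separated by *runs* of tape nodes, and the sink path.

A run has at most $2s$ nodes because $2s<k$. It has at least $2s-1$ nodes because every pass ends at $\kappa$. Consecutive passes therefore start $k$ or $k+1$ apart.

Since $g<k$, a pass contains no two conflicting options. It thus defines a satisfying assignment of $\Psi$ that agrees with its query and output options. As $s>7|q|$, the source and sink conflicts also act within distance less than $k$. They enforce the initial and final states.

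Suppose an option of one pass conflicts with an option in an earlier slot of the next pass. Their common task is then visited twice within distance $k+1-7<k$, which is impossible. Consequently:

- if the next pass uses the other copy, its $q$ equals the previous $q'$;
- if it uses the same copy, its $q$ equals the previous $q$, by the second slots of $q$.

The counter now forces at least $\tau$ passes. The duration is at least $L$, with equality exactly when the copies alternate and all runs have $2s-1$ nodes. By Lemma 1, the instance is tight.

Suppose equality holds, and concatenate the runs into $z_1,z_2,\dots$. A run has odd length, so it starts and ends on the side belonging to the next copy. Hence the whole sequence alternates between $Z_0$ and $Z_1$.

Entries at index distance at most $2s-2$ are separated by at most one pass. Their visits are at most $2s-2+g<k$ apart, so they differ. Any $s$ consecutive entries on one side are therefore distinct, which gives $z_{i+2s}=z_i$. Pass $p+1$ is entered from $z_{p(2s-1)}=z_{-p}$, with indices modulo $2s$. The passes form a computation on the tape $\xi_p=z_{-p}$.

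Conversely, a tape and a computation define a walk of this form, once a true literal is chosen in each clause. Visits to the same tape node are at least $2s+g>k$ apart. Visits to $\kappa$ are $k$ apart. Visits in different passes through the same copy are at least $2k-g\ge k+7$ apart.

Consecutive passes can share a task only between a $q$-option of the first and a $q'$-option of the second. These visits are at least $k+7$ apart. The source and sink paths share no task with their adjacent passes, and any other visit to their tasks is at least $k+7$ away. The walk is orderly, so its expansion is a solution. □

### A.3. Proof of Lemma 3

Since $wh=O(\log^2s)=o(T)$, we have $k=(1+o(1))sT^2$. The minimal choice of $s$ gives $N=(1+o(1))sT^2\log s$. Hence $\log k!=(1+o(1))N$. The other size bounds follow from $J=(M+1)s^{O(1)}$.

*The walk cannot skip frames.* Let an admissible $o$–$d$ walk use links of frames $j_1=1,j_2,\dots$. We prove by induction on $m$ that its $m$th descent ends at hub $\rho_{j_m}$ and that
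$$j_{m+1}\in\{j_m+1,\ j_m+1-\Pi\}.\tag{1}$$

The induction hypothesis gives $j_{m'}\equiv m'\pmod\Pi$ for $m'\le m$. Write $j=j_m$ and $b=b_j$. If $t_j=0$, the link leads directly to hub $\rho_j$.

Otherwise $b\ge0$, and frame $j$ lies in one of the epochs $b,\dots,b+T$. In particular, $m\ge j>\Pi$. The preceding $\Pi$ links have frame numbers within $\Pi^2$ of $j$. An epoch has $T\Pi^2$ frames, so block $b$ is present in all these frames.

It follows that the descents numbered $m-i(T+3)$, for $1\le i<s$, were in block $b$. They ended at its hubs $\rho_j-i$ modulo $s$, less than $k$ time units before the present descent ends. Only hub $\rho_j$ is available.

The next link therefore belongs to a frame $j'+1$ with $b_{j'}=b$ and $\rho_{j'}=\rho_j$. Its key nodes follow the last lock nodes within time $2f<k$. Let $\ell\in\{\ell_j-1,\ell_j\}$ have the parity of $\ell_{j'}$. If $\ell$ and $\ell_{j'}$ differed in a bit, a key task would equal a lock task. Hence $\ell_{j'}=\ell$, which proves (1).

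By (1), the walk needs at least $J$ links before the final one. Equality holds exactly when $j_m=m$ throughout. Lemma 1 shows that the instance is tight.

*Solutions execute the program.* In a solution, the write and read tasks force each link to start in the state in which the previous link ended.

Each column is in use during an interval of whole laps. It is then visited once per round, at a fixed offset. Any $s$ consecutive visits lie within time $(s-1)(T+3)f<k$, so they are distinct. The column therefore shows the same permutation in every lap.

The automaton's checks thus have their intended meaning, and the guessed bits satisfy $\varphi$. Each guessed bit is part of the state in the last frame of its instruction. Its value is the sum of the counts on the first arcs of those links of that frame in which it is 1. This defines the linear map.

*Every satisfying assignment occurs.* Choose permutations that encode the successive register contents, and follow the schedule. Column nodes recur after exactly $k$ time units. Plain link nodes, read tasks, and write tasks are visited at most once.

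For fixed $(b,\rho)$, two lock visits to the same task are a positive multiple of $k$ apart, and so are two key visits. The key of lap $\ell$ lies between the locks of laps $\ell$ and $\ell+1$. It shares no task with either, and visits to its tasks in other locks are more than $k$ away.

So the walk is admissible. It visits the nodes of each task in increasing order, so it is orderly. Lemma 1 gives a solution. □

### A.4. Proof of Lemma 4

Cut a route into *pieces* at its depot visits. A piece without services has positive cost. Any other piece has two outer stretches of deadheading, and one inner stretch between each two consecutive services. Its reduced cost is
$$\sum_{\text{outer}}(\text{cost}-H)+\sum_{\text{inner}}(\text{cost}-2H).\tag{2}$$

Call an outer stretch *short* if it is one of the two cheap depot edges. Call an inner stretch *short* if it is a single connecting edge. The short stretches contribute at least $-2-L\bar c=-H$ to (2).

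Any other outer stretch costs at least $2H$. Consecutive services are on disjoint edges, so any other inner stretch has at least two edges and costs at least $4H-2\bar c\ge3H$. Each of these stretches contributes at least $H$. A piece of negative reduced cost therefore has only short stretches.

Connecting edges join plus nodes to minus nodes, so all services of such a piece have the same direction. Up to reversal, the piece follows a $k$-loop-free $o$–$d$ walk $W$, and (2) equals $c(W)-1$. By tightness, this is negative exactly when $W$ is a solution. That piece uses the whole capacity, which proves the claims on pricing.

For (LP), give each $f_v$ the price $2H$. Deadheading through $p_v$ can be dropped or replaced by the direct depot edge. Thus the preceding analysis covers all pieces that service no $f_v$.

A route that services $f_v$ has at most one other service, and it is of unit demand. Up to reversal, the piece containing $f_v$ starts with it. This piece costs at least $2H$.

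If the piece also contains the other service, it spends at least $2H$ to reach $v^*$ and $2H$ on that service. If the service starts at $v^*$, the way home costs at least $2H$. Otherwise, the remaining deadheading costs at least $(2H-\bar c)+(H-1)\ge2H$. In all cases the route has nonnegative reduced cost.

If there is no solution, the prices are therefore dual feasible, with value $6Hn$. The $n$ routes servicing $(f_v,e_v)$ cost $6H$ each and attain this value.

If a solution visits each $v$ exactly $a_v$ times, give its route weight $1/L$. Give weight $1-a_v/L$ to the route $(f_v,e_v)$ and weight $a_v/L$ to the route servicing only $f_v$. This is feasible and costs $6Hn-1/L$. □

### A.5. Proof of Theorem 1

Let $s=\lfloor(n-n^{2/3})/2\rfloor$. Concatenate the binary forms of $\xi_1,\dots,\xi_{2s}$ into an integer $x$ with $\mu=2s\lceil\log s\rceil$ bits.

Consider a reader that outputs the pair (position, value) once for each of the $3\mu$ bits of $(x,x^2)$. In all other steps it outputs a dummy symbol. It computes $x^2$ column by column, adding the products $x_jx_{i-j}$ to a carry. It obtains each bit of $x$ by waiting for the right tape entry.

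This takes $\tau=s^{O(1)}$ steps, independently of $x$. The state consists of a constant number of $O(\log s)$-bit counters, and all but the step counter are cleared at the end. Encoding the step circuit gate by gate gives $|\Psi|=\log^{O(1)}s$, and we can take $2^a=O(\sqrt\mu)$.

Lemma 2 gives an instance with $2s+O(\sqrt s\log^2s)$ nodes, which we pad to $n$. It has $k=n-o(n)$ and $L=n^{O(1)}$.

Let $V\subseteq\{0,1\}^{6\mu}$ be the set of incidence vectors of the non-dummy outputs, one vector per tape. Then $|V|=s!^2$. The sum of two members determines $x+x'$ and $x^2+x'^2$, and hence $\{x,x'\}$. Thus $V$ is a Sidon set:
$$v_1+v_2=v_3+v_4\ \Longrightarrow\ \{v_1,v_2\}=\{v_3,v_4\}.\tag{3}$$

For each non-dummy output $(u,v)$, add $\delta y_{uv}$ to the cost of the arc from option $u$ to option $v$ in both copies. For fixed $y$ and small $\delta>0$, the optimum changes by $\delta\min_{v\in V}\langle y,v\rangle$. By Lemma 4, the same holds for (PR).

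Take the right derivative at $\delta=0$ of every gate of a pure dynamic program. Sums remain sums. A minimum remains a minimum if its inputs tie, and otherwise copies one input. We obtain a circuit of no greater size, with inputs $0$ and $y_{uv}$, that computes $\min_{v\in V}\langle y,v\rangle$ for all real $y$.

The rest is the known argument for Sidon sets (see Gashkov & Sergeev, 2012; Jukna, 2016). Each gate $G$ computes $\min_{p\in B_G}\langle y,p\rangle$ for a finite set $B_G$ of integer vectors. Inputs give singletons, minima give unions, and sums give sumsets. The output set has the same convex hull as $V$. It equals $V$, because $V$ consists of 0/1 vectors.

Put $R_G=\{r:r+B_G\subseteq V\}$. If $|B_G|\ge2$, then $|R_G|\le1$, by (3) applied to
$$(r+p)+(r'+p')=(r+p')+(r'+p).$$

For $v\in V$, descend from the output while maintaining $v\in R_G+B_G$ and $|B_G|\ge2$. At a sum gate, some input has at least two vectors, and we move to it. At a minimum gate, we move to an input containing the relevant vector, unless that input is a singleton.

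The descent therefore stops at a minimum gate with a singleton input. This gate and this input determine $v$. Hence the number of gates is at least
$$\frac{s!^2}{2}\ \ge\ \frac{(2s)!}{2\cdot4^s}\ =\ \frac{n!}{2^{\,n+o(n)}}.\qquad\square$$

### A.6. Proof of Theorem 2

Lemmas 3 and 4 turn a formula of pathwidth $N$ into instances of all three problems. They have polynomial unary size and $k!=2^{(1+o(1))N}$. Thus $\gamma_{\rm pw}$ is at most each of the other three exponents.

The converse uses color coding, which Gupta et al. (2020) applied to snakes. By Naor, Schulman, and Srinivasan (1995), one can construct $2^{O(k)}\log n$ maps from $n$ tasks to $\{1,\dots,2k\}$ such that every set of at most $2k$ tasks is mapped injectively by one of them. This takes time $2^{O(k)}n^{O(1)}$.

Fix the number of steps, trying all possibilities. In (SP), a step visits a node. In (PR), it deadheads along a shortest path and services an edge.

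Let $\sigma_i$ record the position, the load, the accumulated cost, the last branching task, and the task $x_i$ of step $i$. It has $O(\log\|I\|)$ bits. All conditions except $k$-loop-freeness, including a cost threshold, are constraints on one or two consecutive $\sigma_i$.

Introduce a map $g_a$ from the family for each group of $k$ steps, and a color $y_i$ for each step. Require
$$y_i=g_{\lfloor i/k\rfloor}(x_i),\qquad y_{i'}\ne g_{\lfloor i'/k\rfloor}(x_i)\quad(i-k<i'<i).$$
These constraints imply $k$-loop-freeness. Conversely, a $k$-loop-free sequence satisfies them if $g_a$ is injective on the tasks of groups $a$ and $a+1$.

Let bag $i$ contain $\sigma_{i-1}$, $\sigma_i$, the names of the last two maps, and the last $k$ colors. These bags form a path decomposition with
$$k\log k+O(k+\log\|I\|)$$
bits per bag. Each constraint involves only $O(k+\log\|I\|)$ bits. Write it as a CNF formula by its truth table, and split long clauses into chains of 3-clauses. This increases the width by a constant and gives total size $2^{O(k)}\|I\|^{O(1)}$.

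Since $k^k=k!\,2^{O(k)}$, a SAT algorithm with exponent $\gamma$ yields pricing time $k!^{\gamma}2^{O(k)}\|I\|^{O(1)}$. As $2^{O(k)}=k!^{o(1)}$, we get $\gamma_{\rm SP},\gamma_{\rm PR}\le\gamma_{\rm pw}$.

Finally, omit the accumulated cost from $\sigma_i$. The feasible bag assignments form an acyclic state graph of size $k!\,2^{O(k)}$ times a polynomial in the network size and the capacity. Pricing with arbitrary rational duals is a shortest-path problem in this graph. The ellipsoid method (Grötschel, Lovász, & Schrijver, 1981) then gives $\gamma_{\rm LP}\le1$. □

### A.7. Proof of Theorem 3

Unit flows in the state graph of A.6 give the upper bound.

For the lower bound we follow an idea of Kwan, Sauermann, and Zhao (2022) and use two published facts.

- For every prime $p$ there is a constant $K$ with the following property. If $N\ge2$ and $A,B\subseteq\{0,1\}^N$ satisfy $a\cdot b\not\equiv0\pmod p$ for all $a\in A$ and $b\in B$, then $|A||B|\le N^K2^N$ (Sgall, 1999).
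- Suppose a polytope has a formulation with $r$ inequalities. Then, in any matrix of slacks of valid inequalities at points of the polytope, the positive entries can be covered by $r+1$ submatrices that contain only positive entries (Yannakakis, 1991).

Fix a large prime $p$ and put $D=2(\lfloor N/p\rfloor+1)$. Let $\varphi$ have free variables $a_1,\dots,a_N$. For each monomial of degree at most $D$, add a separate chain of AND gates that computes it.

This formula has a path decomposition with bags of size $N+2$. Its size is at most $2^{(\eta_p+o(1))N}$, where $\eta_p$ is the binary entropy of $2/p$. For $\eta_p<\varepsilon$ and large $N$, Lemma 3 gives an instance with $L\le n\le k!^{\varepsilon}$ and $k!=2^{(1+o(1))N}$.

Take a formulation with $r$ inequalities and add the equation that the cost is zero. In (PR), require reduced cost $-1$ instead. By Lemmas 3 and 4, we obtain a formulation of the convex hull of the satisfying assignments of $\varphi$.

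For each $b\in\{0,1\}^N$, the inequality
$$\prod_{j=0}^{\lfloor N/p\rfloor}(a\cdot b-jp)^2\ge0$$
is linear in the monomial variables and is valid for this hull. Its slack at $a$ is positive exactly when $a\cdot b\not\equiv0\pmod p$. Varying $(a_1,b_1)$ shows that this holds for at least a quarter of all pairs. The two facts give
$$r+1\ge\frac{4^{N-1}}{N^K2^N}=k!^{1-o(1)}.\qquad\square$$

### A.8. Proof of Theorem 4

A walk or route can be guessed step by step, keeping only its last $k-1$ tasks, the record $\sigma_i$ of A.6, and its service counts. The stored tasks are distinct, so this takes polynomial space. For (LP), guess the columns of a basic solution in this way and solve the restricted program. Membership in PSPACE follows from Savitch (1970).

For hardness, take a deterministic polynomial-space Turing machine that stays in a unique accepting configuration once it gets there. Let $\tau$ be an exponential bound on its running time. Use the reader whose state is a configuration together with the counter. Its formula $\Psi$ describes one machine step and ignores queries and outputs.

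With $s=7|q|+1$, Lemma 2 gives a tight instance of polynomial binary size. It has a solution exactly when the machine accepts. Lemma 4 transfers this to (PR) and (LP). □

## References

Bode, C., & Irnich, S. (2012). Cut-first branch-and-price-second for the capacitated arc-routing problem. *Operations Research, 60*(5), 1167–1182.

Bode, C., & Irnich, S. (2014). The shortest-path problem with resource constraints with $(k,2)$-loop elimination and its application to the capacitated arc-routing problem. *European Journal of Operational Research, 238*, 415–426.

De Biasi, M., & Ophelders, T. (2018). The complexity of snake and undirected NCL variants. *Theoretical Computer Science, 748*, 55–65.

Dror, M. (1994). Note on the complexity of the shortest path models for column generation in VRPTW. *Operations Research, 42*(5), 977–978.

Fluschnik, T., Kellerhals, L., & Renken, M. (2024). Locally rainbow paths. *Proceedings of AAAI 2024*. arXiv:2402.12905.

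Gashkov, S. B., & Sergeev, I. S. (2012). A method for deriving lower bounds for the complexity of monotone arithmetic circuits computing real polynomials. *Sbornik: Mathematics, 203*(10).

Grötschel, M., Lovász, L., & Schrijver, A. (1981). The ellipsoid method and its consequences in combinatorial optimization. *Combinatorica, 1*(2), 169–197.

Gupta, S., Sa'ar, G., & Zehavi, M. (2020). The parameterized complexity of motion planning for snake-like robots. *Journal of Artificial Intelligence Research, 69*, 191–229.

Held, M., & Karp, R. M. (1962). A dynamic programming approach to sequencing problems. *Journal of the SIAM, 10*(1), 196–210.

Irnich, S., & Villeneuve, D. (2006). The shortest-path problem with resource constraints and $k$-cycle elimination for $k\ge3$. *INFORMS Journal on Computing, 18*(3), 391–406.

Jerrum, M., & Snir, M. (1982). Some exact complexity results for straight-line computations over semirings. *Journal of the ACM, 29*(3), 874–897.

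Jukna, S. (2016). Tropical complexity, Sidon sets, and dynamic programming. *SIAM Journal on Discrete Mathematics, 30*(4).

Kwan, M., Sauermann, L., & Zhao, Y. (2022). Extension complexity of low-dimensional polytopes. *Transactions of the American Mathematical Society, 375*(6).

Lampis, M. (2025). The primal pathwidth SETH. *Proceedings of SODA 2025*. arXiv:2403.07239.

MIT Hardness Group, Brunner, J., Demaine, E. D., Frei, F., Gomez, T., Hecher, M., Li, J., & Lynch, J. (2026). ETH is dead, long live SH. arXiv:2611.02650.

Naor, M., Schulman, L. J., & Srinivasan, A. (1995). Splitters and near-optimal derandomization. *Proceedings of FOCS 1995*, 182–191.

Noon, C. E., & Bean, J. C. (1993). An efficient transformation of the generalized traveling salesman problem. *INFOR, 31*(1), 39–44.

Savitch, W. J. (1970). Relationships between nondeterministic and deterministic tape complexities. *Journal of Computer and System Sciences, 4*(2), 177–192.

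Sgall, J. (1999). Bounds on pairs of families with restricted intersections. *Combinatorica, 19*(4), 555–566.

Yannakakis, M. (1991). Expressing combinatorial optimization problems by linear programs. *Journal of Computer and System Sciences, 43*(3), 441–466.
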